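# Bounding Blindspots via the Audit Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine learning models can give recourse to everyone in an audit sample and still assign fixed predictions in deployment. We ask how large the sample must be for such blindspots to be rare, when the model may have been fitted or repaired on that sample. The answer is governed by a VC dimension, which we determine for linear classifiers on $d$ features with values in $\{0,\dots,U\}$. Its maximum over all action sets is $(1+o(1))\,d\log_2(dU)$, whereas the existing general bound gives $O(d^2\log(U+1))$. Under the acyclic recourse constraints of Lawless et al., the maximum is $\Theta(d\log d)$ at every feature precision. Allowing cycles raises it to $\Theta(d\min\{d,\log(dU)\})$. We also study audits that verify sampled regions. On binary features, the verdict "confined" has dimension $\Theta(d\log d)$, while the verdict "responsive" has dimension $\Theta(d^2)$.

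## 1. Introduction

Lenders and employers rely on classifiers to screen applicants. Some rejected applicants receive a *fixed prediction*: none of their feasible actions changes the decision. Developers can look for this problem by verifying recourse for each person in a dataset (Kothari et al., 2024), and can revise the model until the check succeeds.

Lawless et al. (2025) showed that checking the training data leaves *blindspots*, some of which contain real individuals from the test data. Their remedy is to verify entire regions of the feature space. Their experiments raise a quantitative question. **If a model passes an audit on the data used to build it, how much of the population can still be fixed?** The question also applies to region verification, since the regions that they audit are subgroups observed in the training data.

One might expect the answer to depend heavily on the action set. Recourse is the outcome of a search over exponentially many feature vectors, and that search can be an arbitrary integer program. We show that, on discrete features, it costs only a logarithmic factor in sample size. Our main contributions are:

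1. We determine the worst-case dimension of pointwise audits over all action sets, including its leading constant.
2. We give matching upper and lower bounds for linear recourse constraints. Acyclicity, which Lawless et al. assume for computational reasons, makes the sample size nearly linear in $d$ at any precision. Without it, the sample size can be quadratic.
3. We show that responsiveness of regions can require nearly $d$ times more data to generalize than confinement, even for binary features and acyclic constraints.

**Related Work.** We build on actionable recourse (Ustun et al., 2019) and its verification (Kothari et al., 2024; Lawless et al., 2025). For individuals, our dimension is the VC dimension of the induced class in strategic classification. For halfspaces in $\mathbb R^d$, this is at most $d+1$ when everyone moves within the same norm ball, and it can be infinite when the balls vary (Cullina et al., 2018; Sundaram et al., 2021). Filmus et al. (2026) obtain learnability from definability assumptions.

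The closest quantitative result is due to Cohen et al. (2024). They bound the induced dimension by $O(v\log(kv))$ for a class of VC dimension $v$ when each person can reach $k$ points, and show that the factor $\log k$ is necessary for general classes. Here $k$ can be $(U+1)^d$, so their bound is quadratic in $d$. We replace $\log k$ by $\log(dU)$ for halfspaces on a grid.

Our counting argument is related to that of Elizalde and Woods (2007). They count the inference functions of a graphical model as vertices of a Minkowski sum, using edge directions (Gritzmann and Sturmfels, 1993), and obtain an exponent quadratic in $d$. We use their approach for our $O(d^2)$ bound in Theorem 3.4. For the nearly linear bounds, we sum only over the sample and count lattice points. Other borrowed techniques are credited where they appear.

## 2. Problem Statement

Individuals are points of a feature space $\mathcal X\subseteq\{0,\dots,U\}^d$, where $U\ge1$ measures precision. A classifier $(\mathbf w,b)$ accepts $\mathbf y$ if $\mathbf w^\top\mathbf y\ge b$. The weights are arbitrary real numbers. Logarithms have base 2, and asymptotic statements are for $d\to\infty$, uniformly in $U$.

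**Actionability Constraints.** An action set gives each $\mathbf x$ a set of actions $A(\mathbf x)\ni\mathbf 0$ such that $\mathtt{Reach}(\mathbf x)=\mathbf x+A(\mathbf x)\subseteq\mathcal X$. The best attainable score is
$$V_{\mathbf w}(\mathbf x)=\max\{\mathbf w^\top\mathbf y:\mathbf y\in\mathtt{Reach}(\mathbf x)\}.$$
The individual has recourse if $V_{\mathbf w}(\mathbf x)\ge b$ and is fixed otherwise. A nonempty region is *responsive* if all its members have recourse, and *confined* if none do. A *box* is a region cut out of $\mathcal X$ by bounds on the coordinates.

The *linear recourse constraints* of Lawless et al. are integer bounds, directional linkages $v_j\le v_k$, and $K$-hot constraints on signed sums $\sum_{j\in J}\pm v_j$. Each $v_j$ stands for $x_j$, $a_j$, or $y_j=x_j+a_j$. For a given $\mathbf x$, they describe $\mathtt{Reach}(\mathbf x)$ as the integer solutions of inequalities of the forms
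$$\alpha_j\le y_j\le\beta_j,\qquad y_j-y_k\le\gamma_{jk},\qquad \kappa_J\le\sum_{j\in J}\pm y_j\le\kappa'_J. \tag{1}$$
The constants are integers that depend on $\mathbf x$.

The undirected *implication graph* has a node for each feature and an edge for each linkage. A linkage that defines $\mathcal X$ holds for both $\mathbf x$ and $\mathbf y$ and counts once. Lawless et al. make three assumptions:

- **A.1** The $K$-hot index sets $J$ are disjoint.
- **A.2** Each component of the implication graph contains at most one $K$-hot feature.
- **A.3** The implication graph is a forest. In particular, it has no parallel edges.

**Auditing by Observation.** Fix an action set. An audit draws $n$ independent units, either individuals or regions, from a distribution $\mathcal P$. It checks one verdict on each: "has recourse", "is responsive", or "is confined". A classifier *passes* if the verdict holds on every sampled unit. Its *missed mass* is the probability that the verdict fails on a new unit.

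**Definition 2.1.** A sample size is *$(\varepsilon,\delta)$-reliable* if, for every $\mathcal P$, with probability at least $1-\delta$ every passing classifier has missed mass at most $\varepsilon$.

**Definition 2.2.** A set of units is *shattered* if linear classifiers realize every yes/no pattern of the verdict on it. The *audit dimension* is the largest size of a shattered set.

**Use Cases.** For a classifier chosen independently of the sample, $\lceil\ln(1/\delta)/\varepsilon\rceil$ units suffice. Definition 2.1 covers the settings where independence fails: auditing on training data, repairing a model until it passes, and reusing one audit set for many models.

## 3. Generalization via Lattice Counting

Table 1 summarizes our results.

| Verdict | Action sets | Largest audit dimension |
|---|---|---|
| Individual has recourse | Arbitrary | $(1+o(1))\,d\log(dU)$ |
| Individual has recourse | Linear recourse, A.1–A.3 | $\Theta(d\log d)$ |
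| Individual has recourse | Linear recourse, A.1–A.2 | $\Theta(d\min\{d,\log(dU)\})$ |
| Region is confined | Arbitrary | $(1+o(1))\,d\log(dU)$ |
| Region is responsive ($U=1$) | Arbitrary, or A.1–A.3 | $\Theta(d^2)$ |

*Table 1. Each entry is a maximum over the indicated action sets.*

**Counting Best Actions.** The best feature vectors of $n$ individuals form a list of $nd$ numbers. The next lemma shows that it is enough to know the $d$ coordinates of their sum.

**Lemma 3.1.** *Let $Y_1,\dots,Y_n\subseteq\{0,\dots,U\}^d$ be nonempty. There is a partition of $\mathbb R^d$ into at most $(nU+1)^d$ classes such that, on each class, every function $\mathbf w\mapsto\max_{\mathbf y\in Y_i}\mathbf w^\top\mathbf y$ agrees with a linear form.*

*Proof.* Choose a maximizer $\mathbf y_i(\mathbf w)\in Y_i$ for each $\mathbf w$ and $i$. Classify $\mathbf w$ by the sum $\sum_i\mathbf y_i(\mathbf w)\in\{0,\dots,nU\}^d$. If $\mathbf w$ and $\mathbf w'$ lie in the same class, then
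$$\sum_i\mathbf w^\top\big(\mathbf y_i(\mathbf w)-\mathbf y_i(\mathbf w')\big)=0.$$
Every term is nonnegative, so every term vanishes. Thus the maximizers for one representative $\mathbf w'$ are maximizers throughout its class. ∎

Suppose that $\Lambda$ classes make the best scores of $n$ units linear. Within a class, the verdicts are the labels that a halfspace assigns to $n$ fixed points. Halfspaces have VC dimension $d+1$, so the Sauer–Shelah lemma gives
$$\#\{\text{verdict patterns}\}\le\Lambda\sum_{i\le d+1}\binom ni. \tag{2}$$

**Key Result.** This count is sharp to first order.

**Theorem 3.2.** *For every action set, the audit dimension for individuals is at most $d\log(dU)+O(d\log\log(dU))$. Some action set has dimension at least $(1-o(1))\,d\log(dU)$.*

The proof is in Appendix A.

### 3.1 Handling Fine Precision

Discretizing a continuous feature can make $U$ very large. Under linear recourse constraints, the implication graph controls whether this matters.

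**Theorem 3.3.** *Under A.1–A.3, the audit dimension for individuals is $O(d\log d)$, independently of $U$. This order is attained on binary features using only bounds and two $K$-hot constraints.*

**Theorem 3.4.** *Under A.1–A.2, the audit dimension for individuals is $O(d\min\{d,\log(dU)\})$, and this order is attained for every $U$. In particular, bounds and linkages alone can give dimension $\Omega(d^2)$ when $U\ge2^d$.*

The proofs are in Appendices B and C. By comparison, bounds alone give dimension at most $2d+1$, because $V_{\mathbf w}(\mathbf x)$ is then linear in the positive and negative parts of $\mathbf w$.

### 3.2 Handling Regions

**Theorem 3.5.** *The bounds of Theorem 3.2 also hold for the verdict "is confined". For $U=1$, the verdict "is responsive" has audit dimension $O(d^2)$. It can have dimension at least $\lfloor(d-1)/4\rfloor^2$, even for boxes under A.1–A.3.*

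*Proof.* A region is confined exactly when its union of reachable sets contains no accepted point. Apply Lemma 3.1 to these unions for the upper bound, and use singleton regions for the lower bound.

Responsiveness depends only on which points of $\{0,1\}^d$ are accepted. By Sauer–Shelah, there are at most $(2^d+1)^{d+1}$ such sets, which gives $O(d^2)$. Section 5 proves the lower bound. ∎

## 4. Implications

**Corollary 4.1.** *Let $\Delta$ be the order of any entry in Table 1, and let $\varepsilon\le1/8$ and $\delta\le1/4$. For every action set in that row,*
$$n=O\!\left(\frac{\Delta+d\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\right)$$
*units suffice for $(\varepsilon,\delta)$-reliability. Some action set in the row requires $\Omega((\Delta+\log(1/\delta))/\varepsilon)$ units.*

The bounds match whenever $\varepsilon\ge d^{-O(1)}$. The proof is in Appendix D.

**On Pointwise Audits.** A sample cannot certify that nobody is fixed. On binary features, however, $O(d\log(d/\varepsilon)/\varepsilon)$ individuals suffice, at constant confidence, to show that every passing model fixes at most an $\varepsilon$ fraction of the population. This holds however complicated the actionability constraints are. Complementing the verdict gives the same guarantee for *loopholes*, where an audit overlooks individuals who have recourse.

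**On Strategic Classification.** A strategic individual obtains a positive prediction exactly when they have recourse. Theorem 3.2 and the standard VC bounds therefore determine the agnostic sample complexity of strategic halfspaces on a grid. In the worst case over known manipulation graphs, it is $\Theta((d\log(dU)+\log(1/\delta))/\varepsilon^2)$.

## 5. Demonstration

We complete the proof of Theorem 3.5 by shattering $r^2$ boxes with $4r+1$ binary features. Here and below, unused features are fixed at zero. As in bit-extraction arguments for neural networks (Bartlett et al., 1998), each box reads one digit of one weight.

**Setup.** The features $H$, $T_1,\dots,T_r$ and $S_1,\dots,S_r$ can only increase. The features $E_1,\dots,E_r$ and $I_1,\dots,I_r$ are immutable. The feature space requires $x_{E_j}\le x_{T_j}$. Actions must satisfy $a_{T_j}\le a_H$ and $a_{S_i}\le a_H$. The implication graph is a forest and there are no $K$-hot constraints, so A.1–A.3 hold.

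For $i,k\le r$, the box $B_{ik}$ sets
$$x_H=x_{T_k}=0,\qquad x_{I_{i'}}=1-x_{S_{i'}}=\mathbb 1[i'=i]\quad\text{for all }i'.$$
Given integers $s_1,\dots,s_r\in[0,2^r)$, take $b=1$ and
$$w_{T_j}=2^j,\quad w_{E_j}=-2^{j-1},\quad w_H=-\sum_j2^j,\quad w_{S_i}=2s_i,\quad w_{I_i}=-s_i-2\sum_{i'\ne i}s_{i'}.$$

**Results.** For $\mathbf x\in B_{ik}$, put $t=\sum_j2^{j-1}x_{T_j}$ and $e=\sum_j2^{j-1}x_{E_j}$, so that $e\le t$. If $a_H=0$, nothing can change. If $a_H=1$, it is optimal to turn on every $T_j$ and $S_i$. Hence
$$V_{\mathbf w}(\mathbf x)=\max\{2t,2s_i\}-e-s_i\ \ge\ |t-s_i|,$$
with equality when $e=t$.

The box contains a point with $e=t$ for every $r$-bit integer $t$ whose $k$th bit is zero, and no other values of $t$ occur. It is therefore responsive exactly when the $k$th bit of $s_i$ is one. These $r^2$ bits can be chosen freely. ∎

## 6. Concluding Remarks

We have determined how much data a recourse audit needs when the model depends on the audit sample. Pointwise and confinement verdicts generalize from nearly linear samples at moderate precision, under any action set. Quadratic sample sizes can arise from cyclic linkages at fine precision, or from responsiveness verdicts. The results have the following limitations:

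- The guarantees concern the sampled distribution. Under arbitrary distribution shift, one must still verify the whole region of interest.
- The lower bounds concern the worst passing classifier, so a particular training algorithm may need less data. The quadratic examples use weights with $\Theta(d)$ bits.

## Impact Statement

A small missed mass can still represent many people, and they may be concentrated in one subgroup. These bounds should not be read as certifying recourse for everyone.

# Appendix

## A. Proof of Theorem 3.2

### A.1 Upper Bound

Suppose that $n=td\ge d+1$ individuals are shattered. Lemma 3.1 and (2) give
$$2^{td}\le(nU+1)^d\Big(\frac{en}{d+1}\Big)^{d+1}\le(2tdU)^d(et)^{2d}.$$
Thus $t\le\log(dU)+3\log t+4$, which implies $t\le\log(dU)+O(\log\log(dU))$.

### A.2 Lower Bound

We first show that a halfspace can select a monotone path in a lifted grid. We then design individuals whose verdicts read bits from that path.

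**Selecting a path.** Take $\mathbf c\in\{0,\dots,U-1\}^N$ and a permutation $(\rho_1,\dots,\rho_N)$ of $[N]$. For $0\le\ell\le N$, put $S_\ell=\{j:\rho_j\le\ell\}$ and $\mathbf y^\ell=\mathbf c+\mathbf 1_{S_\ell}$. Define
$$Q(\mathbf y,\ell)=\sum_{j=1}^N\Big(y_j-c_j-\frac12-\frac{\ell-\rho_j+1/2}{N}\Big)^2.$$
At $\mathbf y=\mathbf y^\ell$, every bracket has absolute value less than $1/2$. Hence $\mathbf y^\ell$ is the unique integer minimizer of $Q(\cdot,\ell)$. The minimum $\mu_\ell$ depends on neither $\mathbf c$ nor the permutation. It satisfies $\mu_\ell\le N/4$ and $4N^2\mu_\ell\in\mathbb Z$.

We now use the standard lifting to a paraboloid. The integer
$$z(\mathbf y,\ell)=4N^2\Big(\sum_j(y_j-\ell/N)^2-\mu_\ell\Big)+N^3$$
lies in $[0,5N^3U^2]$ for $\mathbf y\in\{0,\dots,U\}^N$. It is also independent of $\mathbf c$ and the permutation. Expanding the squares shows that $Q(\mathbf y,\ell)-\mu_\ell$ is an affine function of $(\mathbf y,\ell,z)$.

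Use $N$ features for $\mathbf y$, and three registers for $\ell$, $z$ and an identifier. A register stores an integer up to $5N^3U^2$ in base $U+1$. It needs $O(\log N)$ features, and its value is linear in them. We can therefore take $N=d-O(\log d)$.

Call $\Gamma(\mathbf y,\ell)=(\mathbf y,\ell,z(\mathbf y,\ell),0)$ a *code point*. The inequality $Q-\mu_\ell\le0$ defines a linear classifier. The code points that it accepts are exactly $\Gamma(\mathbf y^\ell,\ell)$ for $0\le\ell\le N$. A sufficiently negative coefficient on the identifier makes it reject every point with a positive identifier.

**Storing bits in the permutation.** Let $L=\lfloor N-N/\log N\rfloor$, and let $q=2^r$ be the largest power of two that is at most $N/(4\log^2N)$. We claim that the subsets of $[N]$ have a coloring $\chi$ by $r$-bit strings with the following property: whenever $|S|<L$, all $q$ colors occur among the sets $S\cup\{j\}$ with $j\notin S$.

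Color the subsets independently and uniformly. Each such $S$ has at least $4q\log N$ extensions, so it fails with probability at most $qe^{-4\log N}\le N^{-3}$. Its failure is mutually independent of the failures of all sets except those obtained from $S$ by exchanging one element. There are fewer than $N^2$ of those. Since $e\cdot N^{-3}\cdot N^2\le1$, the Lovász local lemma proves the claim.

By extending one element at a time, we can now choose the permutation so that $\chi(S_1),\dots,\chi(S_L)$ are any prescribed strings.

**Reading the bits.** Let $m=\lfloor\log(U+1)\rfloor-1$. Take $c_j=2u_j$ for arbitrary $m$-bit integers $u_j$. Then $c_j+1\le U$, and $S_\ell$ is the set of odd coordinates of $\mathbf y^\ell$.

Create individuals with distinct positive identifiers. Each can reach itself and the following code points:

- For $j\le N$ and $k\le m$, one individual reaches all $\Gamma(\mathbf y,0)$ such that bit $k$ of $\lfloor y_j/2\rfloor$ is one.
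- For $1\le\ell\le L$ and $k\le r$, one individual reaches all $\Gamma(\mathbf y,\ell)$ such that bit $k$ of $\chi(\{j:y_j\text{ odd}\})$ is one.

All other points have only the null action. The verdicts of these individuals are the bits of the $u_j$ and of the $\chi(S_\ell)$, which can be prescribed independently. The dimension is therefore at least
$$Nm+Lr=N\log(NU)-O(N\log\log N)=(1-o(1))\,d\log(dU).\qquad∎$$

## B. Proof of Theorem 3.3

### B.1 Upper Bound

We reduce each individual's problem to $O(d)$ problems over binary vectors, followed by a greedy step. The reduction uses the standard decomposition into level sets (see, e.g., Hochbaum, 2001).

**Reducing to level sets.** Fix an individual. By A.3, there is an integer vector $\boldsymbol\pi$ with $\gamma_{jk}=\pi_j-\pi_k$ on every linkage in (1). Substitute $\mathbf z=\mathbf y-\boldsymbol\pi$. The linkages become $z_j\le z_k$, and the objective changes by a linear form in $\mathbf w$. We keep the names $\alpha_j,\beta_j$ for the translated bounds.

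Consider one tree $T$ of the implication graph, ignoring the $K$-hot constraints for now. By A.2 it has at most one $K$-hot feature. Use that feature as its root $o$, or choose any root if there is none. Let $\tau_0=\min_T\alpha_j$ and $\tau_1=\max_T\beta_j$.

For each integer $\tau_0\le\tau<\tau_1$, let $\mathcal L_\tau$ consist of the sets $S\subseteq T$ such that

- $\{j:\alpha_j>\tau\}\subseteq S\subseteq\{j:\beta_j>\tau\}$, and
- $j\in S$ implies $k\in S$ for each linkage $z_j\le z_k$.

Feasible integer vectors on $T$ correspond to decreasing sequences of sets $S_\tau\in\mathcal L_\tau$, through $S_\tau=\{j:z_j>\tau\}$. Their score is $\tau_0w(T)+\sum_\tau w(S_\tau)$, where $w(S)=\sum_{j\in S}w_j$. For $\tau\le\tau'$, $S\in\mathcal L_\tau$ and $S'\in\mathcal L_{\tau'}$, we have
$$S\cup S'\in\mathcal L_\tau,\qquad S\cap S'\in\mathcal L_{\tau'},\qquad w(S\cup S')+w(S\cap S')=w(S)+w(S'). \tag{3}$$

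Split $\mathcal L_\tau$ into the sets $\mathcal L_\tau^+$ that contain $o$ and the sets $\mathcal L_\tau^-$ that do not. Let $h_\tau^\pm$ be the maximum of $w(S)$ over $\mathcal L_\tau^\pm$, when that family is nonempty.

The condition $z_o=t$ requires $S_\tau\in\mathcal L_\tau^+$ for $\tau<t$ and $S_\tau\in\mathcal L_\tau^-$ for $\tau\ge t$. The operations in (3) preserve this requirement. So the union of a maximizer at level $\tau$ with a maximizer at a level $\tau'\ge\tau$ is again a maximizer at level $\tau$. If the required families are nonempty, each level therefore has a largest maximizer under inclusion, and these sets form a decreasing sequence.

It follows that the feasible values of $t$ form an interval, and that the best score on $T$ with $z_o=t$ is
$$\phi_T(t)=\tau_0w(T)+\sum_{\tau<t}h_\tau^++\sum_{\tau\ge t}h_\tau^-. \tag{4}$$
Its increments are $\eta_t=h_t^+-h_t^-$. Applying (3) to maximizers in $\mathcal L_t^-$ and $\mathcal L_{t+1}^+$ gives $\eta_{t+1}\le\eta_t$. Thus $\phi_T$ is concave.

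**Restoring the $K$-hot constraints.** It remains to maximize $\sum_T\phi_T(t_T)$ subject to bounds on signed sums of the root values. By A.1 and A.2, these sums involve disjoint groups of trees. Treat each remaining tree as a group with no sum constraint.

Within a group, negate variables so that all signs are positive. This preserves concavity. Start every variable at its lower endpoint. By concavity, the best way to take $s$ unit steps is to use the $s$ largest increments. An optimal $s$ is the number of positive increments, clipped to the permitted interval.

With a fixed rule for ties, the resulting root values depend on $\mathbf w$ only through the signs of $\eta\pm\eta'$. Here $\eta,\eta'$ range over this individual's increments and may coincide.

**Counting.** The family $\mathcal L_\tau$ changes only when $\tau$ passes one of the $2|T|$ bounds. Each individual therefore has at most $4d$ distinct families $\mathcal L_\tau^\pm$, and at most $2d$ distinct increments as functions of $\mathbf w$.

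For $n$ individuals, apply Lemma 3.1 to all the nonempty families, viewed as subsets of $\{0,1\}^d$. This gives at most $(4nd+1)^d$ classes on which all $h_\tau^\pm$ are linear.

Refine each class by the signs of the at most $8nd^2$ linear forms $\eta\pm\eta'$. Any $M$ linear forms on $\mathbb R^d$ have at most $(2M+1)^d$ sign patterns, including zeros. On each refined class the optimal root values are constant, so (4) makes every best score linear. Thus (2) holds with
$$\Lambda\le(4nd+1)^d(16nd^2+1)^d.$$
There are $(nd)^{O(d)}$ verdict patterns, and shattering forces $n=O(d\log d)$.

### B.2 Lower Bound

Let $N=2^r$ with $r\ge9$. We use $7N$ binary features: two groups of $3N$ features, and $N$ immutable indicators. Each group has $N$ immutable fillers and $2N$ features $(\mathbf u,s)\in\{0,1\}^r\times\{0,1\}$ that can only increase. A $K$-hot constraint allows at most $2N$ ones in each group.

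For $\ell\le N$ and $k\le r$, define individual $(\ell,k)$ as follows:

- In group 1, the mutable features that are off are exactly those of the form $(\mathbf u,u_k)$, and $N-\ell$ fillers are on.
- In group 2, the mutable features that are off are exactly those of the form $(\mathbf u,1-u_k)$, and $N-\ell+1$ fillers are on.
- Among the indicators, only the $\ell$th is on.

This individual can turn on $\ell$ features in group 1 and $\ell-1$ in group 2.

Choose any ordering $\mathbf u^1,\dots,\mathbf u^N$ of $\{0,1\}^r$, and let $\omega_i=2(N-i)+1$. In both groups, give $(\mathbf u^i,s)$ weight $\omega_i+s$ and give the fillers weight zero. The mutable features that are already on contribute $\sum_i(2\omega_i+1)$. The best action adds
$$\sum_{i\le\ell}(\omega_i+u^i_k)+\sum_{i<\ell}(\omega_i+1-u^i_k).$$
The total is $u^\ell_k$ plus a constant depending only on $\ell$. We cancel the constant with the weight of indicator $\ell$ and take $b=1$. Individual $(\ell,k)$ then has recourse exactly when $u^\ell_k=1$.

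We obtain $N!\ge(N/e)^N>2^{0.82Nr}$ patterns on $Nr$ individuals. The entropy bound gives $\sum_{i\le Nr/4}\binom{Nr}{i}\le2^{0.82Nr}$. By Sauer–Shelah, the dimension exceeds $Nr/4$. Taking the largest $N$ with $7N\le d$ gives $\Omega(d\log d)$. ∎

## C. Proof of Theorem 3.4

### C.1 Upper Bound

By Theorem 3.2, it suffices to prove a bound of $O(d^2)$. Consider a face of the real polytope defined by (1). Its tight linkages partition the features into blocks. Coordinates within a block differ by fixed integers, so each block is described by one parameter.

Tight bounds fix some of these parameters at integers. By A.1 and A.2, each remaining parameter appears in at most one tight $K$-hot equation, with coefficient $\pm1$.

If the face is a vertex, each remaining parameter is alone in such an equation and is therefore an integer. If the face is an edge, its direction moves either one block, or two blocks by equal or opposite amounts. Thus the polytope is integral and its edge directions lie in $\{0,\pm1\}^d$.

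A vertex is optimal exactly when no incident edge improves the score. The signs of $\mathbf w^\top\mathbf g$ for $\mathbf g\in\{0,\pm1\}^d$ therefore determine an optimal vertex for every individual. So (2) holds with $\Lambda\le(2\cdot3^d+1)^d$, and shattering forces $n=O(d^2)$.

### C.2 Lower Bound

Let $B=3^r+1$ and assume $U\ge4B$. We shatter $Nr$ individuals using $2N+7r+1$ features. Taking $N=\lfloor d/4\rfloor$ and $r$ as large as permitted gives $\Omega(d\min\{d,\log U\})$ for $U\ge16$. Together with Appendix B.2, this proves the lower bound for every $U$.

The construction is dual to Zadeh's (1973) flow network, in the recursive form used by Disser and Skutella (2015). Here $N$ weights share one copy of the network, and an individual reads one bit by changing one of its costs.

**Features.** Create features $P_k,Q_k$ for $0\le k\le r$. The names $P_0,Q_0$ denote the same feature, and $Q_r$ is immutable. All these features start at $B$.

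At each level $1\le k\le r$, consider four triples $(u,v,c)$:
$$(P_k,P_{k-1},0),\quad(Q_{k-1},Q_k,0),\quad(P_k,Q_{k-1},c_k),\quad(P_{k-1},Q_k,c_k).$$
For each triple, add a feature $E$ that starts at $B+c$. Impose the feature-space linkage $y_u\le y_E$ and the action linkage $a_v\le a_E$. Together they are equivalent to
$$a_E-a_v\ge(a_u-a_v-c)^+, \tag{5}$$
where $\xi^+=\max\{\xi,0\}$. The numbers $c_k$ affect only the starting values, so the constraints are the same for everyone.

Finally, add features $S_1,\dots,S_N$ with linkages $a_{S_i}\le a_{P_r}$, and immutable indicators $I_1,\dots,I_N,J_1,\dots,J_r$. All features range over $\{0,\dots,U\}$.

Individual $(i,\ell)$ has $c_k=3^k+\mathbb 1[k=\ell]$. It starts with $x_{S_i}=0$ and $x_{S_{i'}}=U$ for $i'\ne i$. Its indicators $I_i$ and $J_\ell$ equal one, and the others equal zero.

**Weights.** Fix a desired pattern $\sigma\in\{0,1\}^{N\times r}$. Define
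$$f_{i0}=\tfrac12,\qquad f_{ik}=\begin{cases}f_{i,k-1}&\text{if }\sigma_{ik}=0,\\2^k-f_{i,k-1}&\text{if }\sigma_{ik}=1.\end{cases}$$
Each $f_{ik}$ is a half-integer in $(0,2^k)$. Put $\lambda_{ik}=\min\{f_{ik},2^{k-1}\}$ and $g_{ik}=(f_{ik}-2^{k-1})^+$. Both lie in $[0,2^{k-1}]$, and
$$\lambda_{ik}+g_{ik}=f_{ik},\qquad\lambda_{ik}-g_{ik}=f_{i,k-1}.$$
Moreover, $g_{ik}=0$ if $\sigma_{ik}=0$, and $g_{ik}\ge1/2$ otherwise.

Apart from the indicators, the classifier's score is
$$\sum_if_{ir}\,y_{S_i}-\sum_{k=1}^r2^{k-1}\sum_{\text{triples at level }k}(y_E-y_v).$$

**Lemma C.1.** *The largest increase in score available to individual $(i,\ell)$ is $2\sum_kg_{ik}c_k$.*

*Proof.* Let $z_k=a_{P_k}-a_{Q_k}$, so that $z_0=0$ and $z_r=a_{P_r}$. The features $S_1,\dots,S_N$ together gain at most $f_{ir}z_r$.

For $0\le\lambda\le2^{k-1}$, we have $2^{k-1}\xi^+\ge\lambda\xi$. Apply this to (5), with multiplier $\lambda_{ik}$ for the first two triples and $g_{ik}$ for the last two. The loss at level $k$ is at least
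$$\lambda_{ik}(z_k-z_{k-1})+g_{ik}(z_k+z_{k-1}-2c_k)=f_{ik}z_k-f_{i,k-1}z_{k-1}-2g_{ik}c_k.$$
The sum over $k$ telescopes, which proves the upper bound.

To attain it, set $t_0=0$. Let $t_k=t_{k-1}$ if $\sigma_{ik}=0$, and $t_k=c_k-t_{k-1}$ otherwise. Since $c_k\ge2c_{k-1}$ for $k\ge2$, induction gives $0\le t_k\le c_k$ and $2t_{k-1}\le c_k$. Choose
$$a_{P_k}=t_r+t_k,\qquad a_{Q_k}=t_r-t_k,\qquad a_{S_i}=2t_r.$$
Take equality in (5) and leave all other features unchanged. Every changed feature ends in $[0,4B]$, and all linkages hold.

The first two triples have $\xi=t_k-t_{k-1}$, and the last two have $\xi=t_k+t_{k-1}-c_k$.

- If $\sigma_{ik}=0$, the first value is zero. The second is nonpositive and has multiplier zero.
- If $\sigma_{ik}=1$, the second value is zero. The first is nonnegative and has multiplier $2^{k-1}$.

In both cases every inequality above is tight. ∎

Before the indicators are counted, the starting score is $U\sum_{i'\ne i}f_{i'r}-\sum_k2^kc_k$. By Lemma C.1, the best score is therefore $C_i-2^\ell+2g_{i\ell}$, where $C_i$ does not depend on $\ell$. Set $w_{I_i}=-C_i$, $w_{J_\ell}=2^\ell$ and $b=1$. Individual $(i,\ell)$ then has recourse exactly when $\sigma_{i\ell}=1$. ∎

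## D. Proof of Corollary 4.1

**Upper bound.** Let $\Pi(n)$ be the largest number of verdict patterns on $n$ units. We use the double-sampling bound of Blumer et al. (1989): for $n\ge8/\varepsilon$, the probability that some passing classifier has missed mass greater than $\varepsilon$ is at most $2\Pi(2n)2^{-\varepsilon n/2}$.

In every row of Table 1, our proofs give $\log\Pi(2n)=O(\Delta+d\log n)$, and $\Delta=\Omega(d\log d)$. The stated sample size therefore makes this probability at most $\delta$.

**Lower bound.** We follow Ehrenfeucht et al. (1989). Take $D=\Omega(\Delta)$ shattered units. Give one of them probability $1-4\varepsilon$, and spread the remainder equally over the other $D-1$, which we call light.

If $n\le(D-1)/(16\varepsilon)$, the expected number of light draws is at most $(D-1)/4$. By Markov's inequality, at least half of the light units are unseen with probability at least $1/2$. Since the units are shattered, some classifier fails the verdict on exactly the unseen light ones. It passes the audit and has missed mass at least $2\varepsilon$.

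Finally, no light unit is drawn with probability $(1-4\varepsilon)^n\ge e^{-8\varepsilon n}$. Reliability therefore also requires $n\ge\ln(1/\delta)/(8\varepsilon)$. ∎
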